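# Randomized Acceleration for Nonconvex Composite Problems using a Lipschitz-Anchored Proximal Gradient Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize $F=f+g$, where $f$ is $L$-smooth and possibly nonconvex. We assume that the proximal gradient gap, with modulus $\mu$ and a single step size $1/B$, is nonnegative at a minimizer that is a $K$-Lipschitz function of the current point. Suppose that $g$ is convex and $B\ge L$, or that $g$ is merely lower semicontinuous and $B>L$. Then a randomized momentum method reaches expected error $\varepsilon$ with $O(\sqrt{B/\mu}\,\log(1/\varepsilon))$ expected gradient and proximal evaluations. The rate constant depends on $K$ and, in the second case, on $1-L/B$. For nonconvex $g$ some margin between $B$ and $L$ is necessary: at $B=L$, no linear span method using the proximal map with step $1/B$ accelerates in the worst case.

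**2010 Mathematics Subject Classification:** Primary 90C26; Secondary 65K05, 90C60. **Keywords:** acceleration, proximal gradient gap, nonconvex composite optimization.

## 1 Introduction

**Notations.** We work in Euclidean space $\mathbb R^n$. The function $f$ has an $L$-Lipschitz gradient, $g$ is proper and lower semicontinuous, and $F=f+g$. The set of minimizers is $X^+\neq\emptyset$ and the minimum value is $F^+$. For differentiable $h$, put $D_h(z,y)=h(z)-h(y)-\langle\nabla h(y),z-y\rangle$. Given $B>0$, we fix a Borel selection $P$ of the proximal map and write

$$
P(w)\in\operatorname*{argmin}_z\Big\{g(z)+\frac B2\|z-w\|^2\Big\},\qquad Ty=P\big(y-B^{-1}\nabla f(y)\big).
$$

The gap $\mathcal E$ is recalled in Definition 2.1, and $q=\mu/B$.

**Major results.** Theorem 3.11 and Lemma 3.12 of [1], following Necoara et al. [2], give Nesterov's method the rate $(1-\sqrt q)^k$ under four hypotheses:

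- (a) the gap at $y$ is nonnegative at the projection $\Pi_{X^+}y$;
- (b) $g$ is convex;
- (c) $\mathcal E(z,y,0,B)\ge0$ for all $z,y$, which stands in for convexity of $f$;
- (d) all extrapolated iterates have the same projection onto $X^+$.

We drop (b), (c) and (d). In their place we ask that the minimizer used in (a) be a $K$-Lipschitz function of $y$, and that $B>L$ if $g$ is nonconvex. For a fixed $B\ge L$, the hypotheses of [1] imply ours with $K=1$ (Proposition 4.1).

Theorem 3.4 proves an accelerated rate in expectation under this assumption. When $K\le1$ and either $g$ is convex with $B\ge L$, or $B\ge2L$, the expected cost is $O(\sqrt{B/\mu}\log(1/\varepsilon))$ with an absolute constant. No function values are needed.

Theorem 3.6 is a lower bound for linear span methods that use $\nabla f$ and $P$. For nonconvex $g$, $K=0$ and small $q\le(1-L/B)^3$, the two theorems show that the optimal contraction factor per proximal call is

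$$
1-\Theta\Big(\sqrt{\mu(B-L)}\,/\,B\Big).
$$

The generality has a price. Our method differs from that of [1], is randomized, keeps $B$ fixed, and has worse numerical constants.

**Earlier work.** For convex $f$ and $g$, Aujol et al. [3] obtain acceleration under quadratic growth without (d). The closest nonconvex results assume quasar-convexity, $\langle\nabla F(y),y-x^*\rangle\ge\gamma(F(y)-F^+)$, or a variant of it. For $g=0$, Hinder et al. [4] use a line search, and Wang and Wibisono [6] use the continuized method of [5]. Hermant et al. [9] extend the latter to certain convex solution sets. The deterministic accelerated rates in [7, 8] restrict the negative curvature. Martínez-Rubio [10] treats compact convex constraints, with a sublinear rate and logarithmic overhead. A proximal form of quasar-convexity, related to (a), appears in [11] for unaccelerated methods.

The gap condition concerns the residual $y-Ty$, which is generally not a gradient field. It does not imply quasar-convexity of $F$ or of its forward-backward envelope, even when $g$ is a convex quadratic (Example 4.4). We therefore apply momentum after a change of variable that makes the residual a gradient or supergradient.

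Several ingredients are borrowed. For the envelope see [12], and for its expression in the variable $y-B^{-1}\nabla f(y)$ see [13]. The exponentially distributed step comes from [5, 6], and the debiasing device from [14, 15]. The hard function in Theorem 3.6 adapts the chains of [16, 4].

## 2 Preliminary materials for the method

**Definition 2.1 (proximal gradient gap [1])** *For $B>\mu\ge0$, let*

$$
\begin{aligned}
\mathcal E(z,y,\mu,B)&=F(z)-F(Ty)-B\langle y-Ty,z-y\rangle-\frac\mu2\|z-y\|^2-\frac B2\|y-Ty\|^2\\
&=F(z)-F(Ty)+\frac{B-\mu}2\|z-y\|^2-\frac B2\|z-Ty\|^2 .
\end{aligned}
$$

**Assumption 2.2 (Lipschitz-anchored gap)** There are $B>\mu>0$ and a $K$-Lipschitz map $y\mapsto\bar y$ from $\mathbb R^n$ to $X^+$, called the anchor, such that

$$
\mathcal E(\bar y,y,\mu,B)\ge0\qquad\text{for all }y\in\mathbb R^n .
$$

In addition, one of the following cases holds.

- **(C)** $g$ is convex and $B\ge L$. We then set $\sigma=3/4$.
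- **(N)** $B>L$. We then set $\sigma=1-L/B$.

**Remark 2.3** The anchor need not be a nearest point. In case (N), proximal points exist because $g\ge F^+-f$ and $B>L$.

We divide $f,g$ by $B$ and shift $F$ by a constant. Thus **in the constructions and proofs below, $B=1$, $\mu=q<1$, $L\le1$ and $F^+=0$.** The theorems are stated in the original units.

Put $h=\frac12\|\cdot\|^2-f$. Then $\nabla h(y)=y-\nabla f(y)$ and

$$
\frac{1-L}2\|z-y\|^2\le D_h(z,y)\le\|z-y\|^2. \tag{2.1}
$$

As a function of $z$, $F(z)+D_h(z,y)$ differs by a constant from $g(z)+\frac12\|z-\nabla h(y)\|^2$. Hence $Ty$ minimizes it, and it is $1$-strongly convex in case (C). Define the residual and the forward-backward envelope by

$$
r(y)=y-Ty,\qquad \varphi(y)=F(Ty)+D_h(Ty,y)\ge0 .
$$

**Definition 2.4 (change of variable)** *Set*

$$
\begin{aligned}
&S=\nabla h+r,\quad &&\tilde\varphi=\varphi+\tfrac12\|r\|^2,\quad &&\eta=\tfrac12\quad &&\text{in case (C)},\\
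&S=\nabla h, &&\tilde\varphi=\varphi, &&\eta=1 &&\text{in case (N)}.
\end{aligned}
$$

**Lemma 2.5 (inverting the change of variable)** *For every $w$, the map $y\mapsto y-\eta(S(y)-w)$ is a contraction with factor at most $e^{-\sigma/3}$. The map $S$ is bijective, and $S^{-1}$ is $\sigma^{-1}$-Lipschitz.*

*Proof.* In case (N), the first map is $y\mapsto w+\nabla f(y)$, which has factor $1-\sigma$. Also $\|S(y)-S(y')\|\ge\sigma\|y-y'\|$.

In case (C), $S(y)=y+\xi(y)$ with $\xi=(I-P)\circ\nabla h$. Let $a=y-y'$ and $b=\xi(y)-\xi(y')$. Since $I-P$ is firmly nonexpansive and $L\le1$,

$$
\|b\|^2\le\langle b,\nabla h(y)-\nabla h(y')\rangle\le\langle a,b\rangle+\|a\|\|b\|.
$$

It follows that

$$
\|a-b\|^2\le\|a\|^2+2\|a\|\|b\|-\|b\|^2\le2\|a\|^2,\qquad \langle a,a+b\rangle\ge\tfrac34\|a\|^2 .
$$

The first inequality gives the factor $2^{-1/2}\le e^{-1/4}$. The second gives $\|S(y)-S(y')\|\ge\sigma\|y-y'\|$.

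In both cases, bijectivity follows from Banach's fixed point theorem. ■

We now define

$$
\Phi=\tilde\varphi\circ S^{-1},\qquad G=r\circ S^{-1}.
$$

**Lemma 2.6 (the gap in the new variable)** *Let $w,w'\in\mathbb R^n$, $y=S^{-1}(w)$ and $x=P(w)$. Then:*

(i) $\Phi(w')\le\Phi(w)+\langle G(w),w'-w\rangle+\frac1{2\sigma}\|w'-w\|^2$;

(ii) $F(x)\le\Phi(w)$ *and* $\|y-x\|\le\|G(w)\|$;

(iii) $\frac\sigma2\|G(w)\|^2\le\Phi(w)\le F(Ty)+\frac32\|G(w)\|^2$;

(iv) $\langle G(w),x-\bar y\rangle\ge\Phi(w)+\frac q4\|x-\bar y\|^2-3\|G(w)\|^2$.

*Proof.* Write $y'=S^{-1}(w')$, $r=r(y)$, $r'=r(y')$ and $e=\nabla h(y')-\nabla h(y)$.

*Proof of (i).* The three-point identity for $D_h$ gives

$$
F(Ty)+D_h(Ty,y')=\varphi(y)+\langle r,e\rangle+\langle e,y'-y\rangle-D_h(y',y). \tag{2.2}
$$

In case (N), the left side is at least $\varphi(y')$, and $e=w'-w$. By (2.1), the last two terms are at most $\langle e,y'-y\rangle-\frac\sigma2\|y'-y\|^2\le\|e\|^2/(2\sigma)$.

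In case (C), the left side of (2.2) is at least $\varphi(y')+\frac12\|Ty'-Ty\|^2$. Substitute $y'-y=(r'-r)+(Ty'-Ty)$, and use $D_h\ge0$ and Young's inequality:

$$
\varphi(y')\le\varphi(y)+\langle r,e\rangle+\langle e,r'-r\rangle+\tfrac12\|e\|^2 .
$$

Add the identity $\frac12\|r'\|^2=\frac12\|r\|^2+\langle r,r'-r\rangle+\frac12\|r'-r\|^2$. Since $w'-w=e+r'-r$, this proves (i), with $\frac12$ in place of $\frac1{2\sigma}$.

*Proof of (ii).* In case (N), $x=Ty$ and both claims are immediate. In case (C), $x$ minimizes the $1$-strongly convex function $F+D_h(\cdot,y)-\langle r,\cdot\rangle$. Comparing with $Ty$ gives

$$
F(x)\le\varphi(y)+\langle r,x-Ty\rangle-\tfrac12\|x-Ty\|^2\le\Phi(w).
$$

Moreover, $y-x=(I-P)(w)-(I-P)(\nabla h(y))$, whose norm is at most $\|w-\nabla h(y)\|=\|r\|$.

*Proof of (iii).* For the lower bound, take $w'=w-\sigma G(w)$ in (i) and use $\Phi\ge0$. The upper bound follows from (2.1).

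*Proof of (iv).* We have

$$
\begin{aligned}
\langle r,x-\bar y\rangle&\underset{(1)}\ge\langle r,y-\bar y\rangle-\|r\|^2
\underset{(2)}\ge F(Ty)+\frac q2\|y-\bar y\|^2-\frac12\|r\|^2\\
&\underset{(3)}\ge\Phi(w)+\frac q4\|x-\bar y\|^2-3\|r\|^2 .
\end{aligned}
$$

Step (1) uses (ii), and step (2) is Assumption 2.2. Step (3) uses (iii), $q<1$, and $\|x-\bar y\|^2\le2\|y-\bar y\|^2+2\|r\|^2$. ■

Computing $G(w)$ requires inverting $S$. By (ii), the computable point $P(w)$ lies within $\|G(w)\|$ of $S^{-1}(w)$. This yields a cheap unbiased estimator with bounded relative error.

**Definition 2.7 (estimator)** *Given $w$, let $y^0=P(w)$ and $y^{i+1}=y^i-\eta(S(y^i)-w)$. Put $\Gamma_i=r(y^i)$ in case (C), and $\Gamma_i=y^i-P(w)$ in case (N). Let $m=\lceil8/\sigma\rceil$, draw $J$ with $\Pr(J=j)=2^{-j}$ for $j\ge1$, and return*

$$
\widehat G(w)=\Gamma_m+2^J\big(\Gamma_{m(J+1)}-\Gamma_{mJ}\big).
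$$

**Lemma 2.8 (properties of the estimator)** *We have*

$$
\mathbb E\widehat G(w)=G(w),\qquad \|\widehat G(w)-G(w)\|\le\|G(w)\|,\qquad \mathbb E\|\widehat G(w)\|^2\le2\|G(w)\|^2 .
$$

*The expected number of gradient evaluations is at most $28/\sigma$. Beyond $P(w)$, the estimator makes at most $28/\sigma$ expected calls to $P$ in case (C), and none in case (N).*

*Proof.* Lemmas 2.5 and 2.6(ii) give $\|y^i-S^{-1}(w)\|\le e^{-\sigma i/3}\|G(w)\|$. In case (C), $r$ is $3$-Lipschitz. In case (N), $G(w)=S^{-1}(w)-P(w)$. Since $3e^{-8/3}\le\frac14$, both cases give

$$
\|\Gamma_{mj}-G(w)\|\le4^{-j}\|G(w)\|\qquad(j\ge1).
$$

The series for $\mathbb E\widehat G(w)$ therefore telescopes to $G(w)$. The error is at most $(\frac14+\frac54\,2^{-J})\|G(w)\|\le\|G(w)\|$, and the second moment bound follows. At most $m(J+1)+1$ inner points are processed. This number has mean $3m+1\le28/\sigma$. ■

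**Definition 2.9 (the accelerated method)** *Set*

$$
\theta=\min\left\{\frac\sigma{32}\sqrt{\frac q{\sigma+K}},\ \frac{\sigma^2}{128(1+K)}\right\}, \tag{2.3}
$$

$$
\alpha=\frac{16(\sigma+K)\theta}\sigma,\qquad \nu=\frac{32\theta^2}\sigma,\qquad \tau=\frac{\theta(1-\alpha)}{1-\theta}.
$$

*Given $y_0$, let $w_0=S(y_0)$ and $v_{-1}=P(w_0)$. For $k\ge0$, draw a fresh estimator $\widehat G_k=\widehat G(w_k)$ and an independent exponential variable $t_k$ with mean $\tau$. Then set*

$$
\begin{aligned}
x_k&=P(w_k),\\
v_k&=(1-\alpha)v_{k-1}+\alpha x_k-\frac\theta\nu\widehat G_k,\\
w_{k+1}&=w_k-\frac\sigma2\widehat G_k+t_k(v_k-x_k).
\end{aligned}
$$

**Remark 2.10** The direction $v_k-x_k$ is formed in the original variable, but the step along it is taken in $w$. Direct substitution shows that the parameters satisfy

$$
16\theta\le\alpha\le\frac18,\qquad \frac{K\theta}\sigma\le\frac\alpha{16},\qquad 0<\tau\le\theta,\qquad 2\nu\alpha\le\theta q,\qquad \frac{\theta^2}\nu=\frac\sigma{32}. \tag{2.4}
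$$

## 3 Deriving the linear convergence rate

### 3.1 Preparatory inequalities

In this subsection Assumption 2.2 holds, and the iterates follow Definition 2.9. Write

$$
y_k=S^{-1}(w_k),\quad p_k=\bar y_k,\quad G_k=G(w_k),\quad \Phi_k=\Phi(w_k),\quad u_k=v_{k-1}-x_k,\quad d_k=v_k-x_k .
$$

The Lyapunov function is

$$
V_k=\Phi_k-\frac\sigma8\|G_k\|^2+\frac\nu2\|v_k-p_k\|^2 .
$$

Lemma 2.6 gives $V_k\ge\frac34\Phi_k\ge\frac34F(x_k)$.

By Lemmas 2.5 and 2.6, $\Phi$ grows at most quadratically, while $G$, $P$ and $S^{-1}$ grow at most linearly. By induction, all iterates have finite second moments, so the expectations below are finite.

**Lemma 3.1 (preparations part I)** *For all $k\ge0$,*

$$
\begin{aligned}
\mathbb EV_k\le\mathbb E\Big[&(1-\theta)\big(\Phi_k-\tau\langle G_k,u_k\rangle\big)+\frac{\nu(1-\alpha)}2\|v_{k-1}-p_k\|^2\\
&-\frac{\nu\alpha}4\|u_k\|^2-\Big(\frac{3\sigma}{32}-3\theta\Big)\|G_k\|^2\Big].
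\end{aligned}
$$

*Proof.* Condition on $(w_k,v_{k-1})$ and put $c=(1-\alpha)v_{k-1}+\alpha x_k$. By Lemma 2.8, the conditional mean of $\frac\nu2\|v_k-p_k\|^2$ is at most

$$
\frac\nu2\|c-p_k\|^2-\theta\langle G_k,c-p_k\rangle+\frac\sigma{32}\|G_k\|^2 .
$$

For the first term,

$$
\|c-p_k\|^2=(1-\alpha)\|v_{k-1}-p_k\|^2+\alpha\|x_k-p_k\|^2-\alpha(1-\alpha)\|u_k\|^2 .
$$

For the second, $c=x_k+(1-\alpha)u_k$, so Lemma 2.6(iv) gives

$$
\langle G_k,c-p_k\rangle\ge(1-\alpha)\langle G_k,u_k\rangle+\Phi_k+\frac q4\|x_k-p_k\|^2-3\|G_k\|^2 .
$$

The resulting coefficient of $\|x_k-p_k\|^2$ is $\nu\alpha/2-\theta q/4$, which is nonpositive by (2.4). To finish, add $\Phi_k-\frac\sigma8\|G_k\|^2$, and use $\theta(1-\alpha)=(1-\theta)\tau$ and $1-\alpha\ge\frac12$. ■

The next lemma takes the place of convexity.

**Lemma 3.2 (preparations part II)** *For all $k\ge1$,*

$$
\mathbb E\big[\Phi_k-\tau\langle G_k,d_{k-1}\rangle\big]\le\mathbb E\Big[\Phi_{k-1}-\frac\sigma4\|G_{k-1}\|^2\Big].
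$$

*Proof.* Condition on everything drawn before $t_{k-1}$. Put $w=w_{k-1}-\frac\sigma2\widehat G_{k-1}$, $d=d_{k-1}$ and $\psi(t)=\Phi(w+td)$.

By Lemma 2.6(i), the function $\psi(t)-t^2\|d\|^2/(2\sigma)$ has a supergradient at every point, so it is concave. Hence $\psi$ is locally Lipschitz, and $\psi'(t)=\langle G(w+td),d\rangle$ for almost every $t$. This does not require continuity of $G$. Since $\psi$ grows at most quadratically,

$$
\int_0^\infty\big(\psi(t)-\tau\psi'(t)\big)\frac{e^{-t/\tau}}\tau\,dt=\Big[-\psi(t)e^{-t/\tau}\Big]_0^\infty=\Phi(w).
$$

The integral is the conditional mean of $\Phi_k-\tau\langle G_k,d_{k-1}\rangle$. Lemma 2.6(i) also gives

$$
\Phi(w)\le\Phi_{k-1}-\frac\sigma2\langle G_{k-1},\widehat G_{k-1}\rangle+\frac\sigma8\|\widehat G_{k-1}\|^2 .
$$

Take expectations and apply Lemma 2.8. ■

**Lemma 3.3 (preparations part III)** *For all $k\ge1$, $\mathbb EV_k\le(1-\theta)\,\mathbb EV_{k-1}$.*

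*Proof.* Let $d=d_{k-1}$ and

$$
Z=\sigma^{-1}\|w_k-w_{k-1}\|+\|G_k\|+\|G_{k-1}\|.
$$

Lemmas 2.5 and 2.6(ii) give

$$
\|u_k-d\|=\|x_k-x_{k-1}\|\le Z,\qquad \|p_k-p_{k-1}\|\le KZ .
$$

Since $\mathbb Et_{k-1}^2=2\tau^2\le2\theta^2$, the update rule and Lemma 2.8 give

$$
\sigma^{-2}\,\mathbb E\|w_k-w_{k-1}\|^2\le\mathbb E\big[\|G_{k-1}\|^2+4\theta^2\sigma^{-2}\|d\|^2\big].
$$

Therefore

$$
\mathbb EZ^2\le\mathbb E\big[3\|G_k\|^2+6\|G_{k-1}\|^2+12\theta^2\sigma^{-2}\|d\|^2\big]. \tag{3.1}
$$

Young's inequality bounds three of the terms in Lemma 3.1:

$$
\begin{aligned}
-(1-\theta)\tau\langle G_k,u_k\rangle&\le-(1-\theta)\tau\langle G_k,d\rangle+\frac\sigma{32}\|G_k\|^2+\frac\nu4Z^2,\\
-\frac{\nu\alpha}4\|u_k\|^2&\le-\frac{\nu\alpha}8\|d\|^2+\frac\nu4Z^2,\\
\frac{\nu(1-\alpha)}2\|v_{k-1}-p_k\|^2&\le\frac{\nu(1-\theta)}2\|v_{k-1}-p_{k-1}\|^2+\frac{\nu K^2}\alpha Z^2 .
\end{aligned}
$$

The first line uses $\tau\le\theta$ and $\theta^2/\nu=\sigma/32$. The second uses $\|d\|^2\le2\|u_k\|^2+2Z^2$. The third uses $(1-\alpha)(1+\alpha/2)\le1-\theta$ and $(1-\alpha)(1+2/\alpha)\le2/\alpha$.

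Put $M=\nu/2+\nu K^2/\alpha$. Lemmas 3.1 and 3.2 now give

$$
\mathbb EV_k-(1-\theta)\mathbb EV_{k-1}\le\mathbb E\Big[MZ^2-\Big(\frac\sigma{16}-3\theta\Big)\|G_k\|^2-\frac{(1-\theta)\sigma}8\|G_{k-1}\|^2-\frac{\nu\alpha}8\|d\|^2\Big].
$$

We have $M=16\theta^2/\sigma+2\theta K^2/(\sigma+K)\le(1+2K)\theta$. By (2.3) and (2.4),

$$
\begin{aligned}
3M+3\theta&\le6(1+K)\theta\le\frac\sigma{16},\\
6M&\le12(1+K)\theta\le\frac{3\sigma}{32}\le\frac{(1-\theta)\sigma}8,\\
\frac{12M\theta^2}{\sigma^2}&=\nu\Big(\frac{6\theta^2}{\sigma^2}+\frac{12K^2\theta^2}{\sigma^2\alpha}\Big)\le\nu\alpha\Big(\frac6{2048}+\frac{12}{256}\Big)\le\frac{\nu\alpha}8 .
\end{aligned}
$$

Together with (3.1), these inequalities show that the right side above is nonpositive. ■

### 3.2 The convergence result

**Theorem 3.4 (acceleration under the anchored gap)** *Let Assumption 2.2 hold, and let $\theta$ be given by (2.3). For every $y_0$ and every $k\ge0$, the method of Definition 2.9 satisfies*

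$$
\mathbb E\big[F(x_k)-F^+\big]\le10\,B\,(1-\theta)^k\,\|y_0-\bar y_0\|^2 .
$$

*Each iteration uses at most $28/\sigma$ gradients in expectation. It makes one call to $P$ in case (N), and at most $1+28/\sigma$ expected calls in case (C). In particular:*

(i) *If $K\le1$ and $\sigma\ge\frac12$, then for $\varepsilon\le\frac12$ an expected error of at most $\varepsilon B\|y_0-\bar y_0\|^2$ costs $O(\sqrt{B/\mu}\,\log(1/\varepsilon))$ expected evaluations of $\nabla f$ and $P$, with an absolute constant.*

(ii) *In case (N), if $K=0$ and $q\le\sigma^3$, then $\theta\ge\sqrt{\mu(B-L)}/(128B)$.*

*Proof.* Let $R=\|y_0-p_0\|$. The second form of the gap gives

$$
F(Ty_0)+\tfrac12\|Ty_0-p_0\|^2\le\tfrac12R^2 .
$$

Thus $\|G_0\|\le2R$. Lemma 2.6 then gives $\Phi_0\le\frac{13}2R^2$ and $\|x_0-p_0\|\le3R$. Since $u_0=0$ and $\nu\le1/512$, Lemma 3.1 yields

$$
\mathbb EV_0\le\Phi_0+\frac\nu2\|x_0-p_0\|^2\le7R^2 .
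$$

The rate follows from Lemma 3.3 and $F(x_k)\le\frac43V_k$. The evaluation counts come from Lemma 2.8. Finally, (2.3) gives $\theta\ge\sqrt q/1024$ in (i), and $\theta\ge\sqrt{\sigma q}/128$ in (ii). ■

**Remark 3.5** In the setting of (i), the usual doubling argument removes the need to know $\mu$. Assumption 2.2 persists when $\mu$ decreases. For $j=1,2,\dots$, run the method from $y_0$ with the guess $q=4^{-j}$ for $\lceil1024\cdot2^j\log(10/\varepsilon)\rceil$ iterations, and retain the output with the least value of $F$. The first valid guess is completed within the same order of cost.

### 3.3 A limit on acceleration for nonconvex $g$

A *linear span method* starts at $0$ and queries $\nabla f$ and $P$, the latter with the fixed step $1/B$. Its queries and its output lie in the linear span of the earlier answers. The coefficients may be random and may depend on function values. Definition 2.9 with $y_0=0$ is such a method.

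**Theorem 3.6 (lower bound)** *Let $0\le L\le B$ and $q=\mu/B\in(0,1)$. Put*

$$
s=\max\{1-L/B,\ q\},\qquad \delta=400\sqrt{sq},
$$

*and suppose $\delta<1$. For every $k\ge1$, there are an $L$-smooth $f$ and a continuous $g$ on $\mathbb R^{2k}$ such that:*

(i) *the proximal map with step $1/B$ is single valued, $F$ has a unique minimizer $x^*\ne0$, and $\mathcal E(x^*,y,\mu,B)\ge0$ for all $y$;*

(ii) *the output $x$ of any linear span method making at most $k$ calls to $P$ satisfies*

$$
F(x)-F^+\ge\frac\mu{224}(1-\delta)^k\|x^*\|^2 .
$$

*Proof.* We first build a smooth chain function $\Psi$, and then choose $f,g$ so that $T=I-\nabla\Psi$.

*The chain.* Let

$$
\Upsilon(t)=\int_0^tz\min\{1,|z-1|\}\,dz .
$$

Its derivative is $3$-Lipschitz, vanishes at $1$, and satisfies $\Upsilon'(t)^2\le t\Upsilon'(t)$. On the intervals $(-\infty,0]$, $[0,1]$, $[1,2]$ and $[2,\infty)$, the function $\Upsilon$ equals, respectively,

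$$
\frac{t^2}2,\qquad \frac{t^2}2-\frac{t^3}3,\qquad \frac{t^3}3-\frac{t^2}2+\frac13,\qquad \frac{t^2}2-1 .
$$

Hence $\Upsilon(t)\ge t^2/8$, the ratio $\Upsilon(t)/t^2$ being least at $t=2^{1/3}$.

Let $\lambda=\sqrt{q/s}\le1$. For $1\le j\le2k$, put $a_j=(1-\delta)^j$ and $x_j^*=\sqrt{a_j}$. For $y\in\mathbb R^{2k}$, write $z_0=0$, $z_j=1-y_j/\sqrt{a_j}$ and $\Delta_j=z_j-z_{j-1}$. Define

$$
\psi(y)=\sum_ja_j\Big(\frac12\Delta_j^2+\lambda^2\Upsilon(z_j)\Big).
$$

Then $\|y-x^*\|^2=\sum_ja_jz_j^2$, and

$$
A:=\langle\nabla\psi(y),y-x^*\rangle=A_1+A_2,\qquad A_1=\sum_ja_j\Delta_j^2,\quad A_2=\lambda^2\sum_ja_jz_j\Upsilon'(z_j).
$$

The quadratic part of $\psi$ is $4$-smooth because the weights decrease, so its gradient has norm at most $2\sqrt{A_1}$. The other part is $3$-smooth, and its gradient has norm at most $\sqrt{A_2}$. Thus $\psi$ is $7$-smooth and $\|\nabla\psi(y)\|^2\le5A$.

Smoothness of $\Upsilon$ and Young's inequality give

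$$
\lambda\big(\Upsilon(z_j)-\Upsilon(z_{j-1})\big)\le\lambda\Upsilon'(z_j)\Delta_j+\tfrac32\Delta_j^2\le2\big(\Delta_j^2+\lambda^2z_j\Upsilon'(z_j)\big).
$$

Multiply by $a_j$ and sum by parts, using $a_j-a_{j+1}=\delta a_j$ and $\Upsilon(z_0)=0$. This gives $\lambda\delta\sum_ja_j\Upsilon(z_j)\le2A$. Consequently,

$$
\|y-x^*\|^2\le\frac{16A}{\lambda\delta},\qquad \psi(y)\le\Big(\frac12+\frac{2\lambda}\delta\Big)A .
$$

The function $\Psi=\psi/14$ is $\frac12$-smooth and therefore satisfies

$$
\begin{aligned}
\frac12\|\nabla\Psi(y)\|^2+s\Psi(y)+\frac q2\|y-x^*\|^2
&\le\frac A{14}\Big(\frac5{28}+\frac12+\frac{114\sqrt{sq}}\delta\Big)\\
&\le\langle\nabla\Psi(y),y-x^*\rangle .
\end{aligned} \tag{3.2}
$$

*Proof of (i).* Set

$$
H(x)=\max_y\Big\{\Psi(y)-\frac12\|x-y\|^2\Big\},\qquad f=\frac{1-s}2\|\cdot\|^2,\qquad g=sH-f .
$$

The maximand is strongly concave, so $H$ is finite. It is continuous because $H+\frac12\|\cdot\|^2$ is convex. Also $f$ is $L$-smooth, since $1-s\le L$.

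By definition, $H(x)+\frac12\|x-y\|^2\ge\Psi(y)$, with equality exactly when $x=y-\nabla\Psi(y)$. In particular $H\ge\Psi$ and $H(x^*)=0$. Hence

$$
F(x)\ge s\Psi(x)\ge\frac q{112}\|x-x^*\|^2,\qquad F(x^*)=0. \tag{3.3}
$$

Up to a constant, $g(x)+\frac12\|x-w\|^2$ equals $s\big(H(x)+\frac12\|x-w/s\|^2\big)$. Therefore

$$
P(w)=w/s-\nabla\Psi(w/s),\qquad Ty=y-\nabla\Psi(y),\qquad F(Ty)\le s\Psi(y).
$$

The gap inequality now follows from (3.2).

*Proof of (ii).* Suppose $y$ is supported on the first $i$ coordinates. Then $z_j=1$ for $j>i$. Since $\Upsilon'(1)=0$, the gradient $\nabla\Psi(y)$ is supported on the first $i+1$ coordinates. Each call to $P$ thus adds at most one coordinate, and calls to $\nabla f$ add none. So

$$
\|x-x^*\|^2\ge\sum_{j=k+1}^{2k}a_j\ge\frac12(1-\delta)^k\|x^*\|^2 .
$$

Combining this with (3.3) completes the proof. ■

**Remark 3.7** If $B-L\le\mu$, the lower bound has factor $1-400q$. Plain proximal gradient already has factor $1-q$ for a constant anchor, so no acceleration is possible in this model. If $q\le(1-L/B)^3$, the exponent matches Theorem 3.4(ii) up to a constant.

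We do not determine the optimal rate between these two regimes, the optimal dependence on $K$, or the optimal number of gradients as $B\downarrow L$. Discontinuous anchors are not covered.

## 4 Examples for the assumption

### 4.1 The earlier setting and quasi-strong convexity

**Proposition 4.1 (the hypotheses of [1] imply ours)** *Suppose that (a), (b) and (c) of Section 1 hold for a fixed $B\ge L$ and some $\mu\in(0,B)$. Then Assumption 2.2 holds in case (C) with $K=1$.*

*Proof.* Let $y$ be a convex combination of $z_0,z_1\in X^+$. Average the inequalities $\mathcal E(z_i,y,0,1)\ge0$ with the same weights. This gives $F(Ty)+\frac12\|y-Ty\|^2\le F^+$, so $y=Ty\in X^+$. Hence $X^+$ is closed and convex, and $\bar y=\Pi_{X^+}y$ is $1$-Lipschitz. ■

**Proposition 4.2 (quasi-strongly convex $f$ and star-convex $g$)** *Suppose (C) or (N) holds, and let $y\in\mathbb R^n$ and $p\in X^+$. Assume that $D_f(p,y)\ge\frac\mu2\|p-y\|^2$, and that*

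$$
g((1-t)x+tp)\le(1-t)g(x)+tg(p)\qquad\text{for all }x\text{ and all }t\in(0,1).
$$

*Then $\mathcal E(p,y,\mu,B)\ge0$.*

*Proof.* Let $x=Ty$ and $r=y-x$. Compare $x$ with $x+t(p-x)$ in the proximal problem and let $t\downarrow0$. This gives

$$
g(p)\ge g(x)+\langle r-\nabla f(y),p-x\rangle .
$$

Add the hypothesis on $f$ and use $D_f(x,y)\le\frac12\|r\|^2$. The result is

$$
F(p)\ge F(x)+\langle r,p-y\rangle+\frac12\|r\|^2+\frac q2\|p-y\|^2 ,
$$

which is the claim. ■

### 4.2 Two nonconvex examples

In both examples $B=1$, $X^+=\{0\}$ and $K=0$.

**Example 4.3 (a totally disconnected feasible set)** Let $f(x)=\frac12\sum_i\lambda_ix_i^2$ with $2q\le\lambda_i\le\frac12$. Let $g$ be the indicator function of

$$
\big(\{0\}\cup\{\pm(1+q)^{j/2}:j\in\mathbb Z\}\big)^n .
$$

Rounding to this set multiplies each squared coordinate by at most $1+q$. Hence $x=Ty$ satisfies

$$
(1+\lambda_i)x_i^2\le(1+q)(1+\lambda_i)(1-\lambda_i)^2y_i^2\le(1-q)y_i^2 .
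$$

Summing over $i$ gives the gap inequality, so Assumption 2.2 holds in case (N).

**Example 4.4 (the gap does not imply quasar-convexity)** On $\mathbb R^2$, let $g(y)=y_2^2/4$ and $C=\operatorname{diag}(1,\frac23)$. For $y_1>0$, put $\zeta(y)=y_2^3/y_1^2$. Then

$$
\langle\nabla\zeta(y),Cy\rangle=0,\qquad \langle\nabla\zeta(y),y\rangle=\zeta(y).
$$

Choose a smooth function $b$ supported in $[1,3]^2$ that equals a constant $b_0>0$ near $(2,2)$ and satisfies $|b|\,\|\nabla\zeta\|^2\le\frac14$. For small $\epsilon>0$, set

$$
F(y)=\epsilon^{3/2}\|y\|^2+\epsilon^2b(y)\sin\big(\zeta(y)/\epsilon\big),\qquad f=F-g .
$$

Since $\|\nabla^2F\|\le\frac14+O(\epsilon)$, the function $f$ is $1$-smooth. The residual is $r=C\nabla F$, and

$$
\langle r(y),y\rangle-F(y)\ge\Big(\frac13\epsilon^{3/2}-O(\epsilon^2)\Big)\|y\|^2\ge\frac14\epsilon^{3/2}\|y\|^2 .
$$

Strong convexity of the proximal subproblem gives $F(y)\ge F(Ty)+\frac12\|r(y)\|^2$. Hence Assumption 2.2 holds in case (C) with $\mu=\frac12\epsilon^{3/2}$.

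Now take $y=(t,t)$ with $t$ near $2$ and $\cos(t/\epsilon)=-1$. Then

$$
\langle\nabla F(y),y\rangle=4\epsilon^{3/2}t^2-\epsilon b_0t<0 ,
$$

so $F$ is not $\gamma$-quasar-convex for any $\gamma>0$. At this point $\nabla F$ and $\nabla^2F$ are both $O(\epsilon)$. The envelope $\varphi=F-\frac12\langle\nabla F,C\nabla F\rangle$ therefore has gradient $\nabla F(y)+O(\epsilon^2)$ there, so it is not quasar-convex either.

## References

[1] *Extending the convergence results of Nesterov's acceleration using the proximal gradient gap*, anonymous draft dated March 2, 2020.

[2] I. Necoara, Y. Nesterov, and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Mathematical Programming, 175 (2019), pp. 69–107.

[3] J.-F. Aujol, C. Dossal, H. Labarrière, and A. Rondepierre, *Heavy ball momentum for non-strongly convex optimization*, arXiv:2403.06930.

[4] O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, COLT, 2020.

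[5] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, *A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip*, NeurIPS, 2021.

[6] J.-K. Wang and A. Wibisono, *Continuized acceleration for quasar convex functions in non-convex optimization*, arXiv:2302.07851.

[7] J. Hermant, J.-F. Aujol, C. Dossal, and A. Rondepierre, *Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case*, arXiv:2405.19809.

[8] K. Gupta and S. Wojtowytsch, *Nesterov acceleration in benignly non-convex landscapes*, arXiv:2410.08395.

[9] J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, and A. Rondepierre, *Continuized Nesterov acceleration for non-convex optimization*, arXiv:2512.16533.

[10] D. Martínez-Rubio, *Smooth quasar-convex optimization with constraints*, arXiv:2510.01943.

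[11] A. A. Farzin et al., *Minimisation of quasar-convex functions using random zeroth-order oracles*, preprint, 2025.

[12] A. Themelis, L. Stella, and P. Patrinos, *Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms*, SIAM Journal on Optimization, 28 (2018).

[13] A. Themelis, B. Hermans, and P. Patrinos, *A new envelope function for nonsmooth DC optimization*, IEEE Conference on Decision and Control, 2020.

[14] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Operations Research, 63 (2015).

[15] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, *Stochastic bias-reduced gradient methods*, NeurIPS, 2021.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points II: first-order methods*, Mathematical Programming, 185 (2021).
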